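# Known Marginals and r+1 Joint Observations Determine the Systematic Risk of a Large Linear r-Factor Model

Claude

*Autonomous unpublished manuscript*

Robust optimization with known marginals presumes that marginal information can make up for scarce joint data. In fixed dimension it generally improves only the constant in the estimation error. We show that in high dimension it can replace all but a bounded number of joint observations. We consider $K$ variables driven linearly by $r$ latent factors, with unknown loadings, unknown factor law, and an unknown noise law for each variable. The noise is independent of the factors and sparsely dependent across variables, and all moments are finite. The factor law has a density and is determined by its moments, and the loadings do not concentrate on an algebraic cone. We prove that, as $K\to\infty$, the marginals and $r+1$ joint observations give a consistent estimate of the whole factor law, up to a change of basis, and of the law of any prespecified diversified portfolio. Each cumulant is estimated at rate $K^{-1/2}$, although no uniform polynomial rate is possible for the whole law. Consistency is impossible with $r-1$ observations, and it is impossible with any fixed number of observations if the marginals are unknown. Under exact factor pricing and with short sales allowed, $r+1$ observations yield an asymptotically optimal mean-CVaR portfolio. With independent noise, $N$ observations and $K\to\infty$, a Wasserstein ball of radius of order $\sqrt{r/N}$ covers the joint law.

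*Key words:* known marginals; distributionally robust optimization; factor model; portfolio optimization; Wasserstein distance

## 1. Introduction

The risk of a large portfolio comes mostly from the dependence among its components. Dependence has to be learned from joint observations, and these are often scarce. Much more may be known about each component separately, from longer records or from a dedicated model.

Gao and Kleywegt (2017) built a robust optimization model on this asymmetry. They fix the $K$ marginals and hedge against all copulas in a Wasserstein ball around the empirical copula of $N$ joint observations. In their portfolio experiment, which uses a three-factor model, the advantage of the method grows with $K$ while $N$ stays fixed. This suggests comparing three regimes.

(I) *The marginals are known, $K$ is fixed and $N$ grows.* This is the classical setting of estimation with side information.

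(II) *The marginals are unknown, $N$ is fixed and $K$ grows.* This is the setting of short panels in econometrics.

(III) *The marginals are known, $N$ is fixed and $K$ grows.* Each new variable now brings a new constraint on the common factors, but also new unknowns.

We study regime (III) and ask:

*How many joint observations are needed when there are many variables and their marginals are known?*

Sections 1.1 and 1.2 explain why no bounded number is enough in the first two regimes.

### 1.1. Known Marginals in Fixed Dimension

Adjusting a sample to known marginals goes back to Deming and Stephan (1940). Bickel et al. (1991) and Peng and Schick (2002) constructed efficient estimators, and Albertus and Berthet (2019) analyzed the adjusted empirical process. The marginals remove the additive part of a loss from the asymptotic variance. The remaining part is estimated at rate $N^{-1/2}$.

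**Example 1 (The rate is unchanged).** Let $\xi_1,\xi_2$ be fair Bernoulli variables. Their joint law is described by $\mathbb P(\xi_1=\xi_2)$. Estimating it means estimating the bias of a coin, whether or not the marginals are known.

Statistical guarantees for Wasserstein robust optimization likewise become exact only as $N$ grows (Mohajerin Esfahani and Kuhn 2018, Gao 2023). Recent bounds that combine fixed marginals with a Wasserstein constraint start from a given reference law (De Vecchi et al. 2026).

### 1.2. Factor Models with Few Joint Observations

When $K\to\infty$ with $N$ fixed, principal components recover the $N$ *realized* factor values up to a change of basis (Connor and Korajczyk 1986, Bai 2003). Inference in short panels is therefore conditional on these values (Shanken 1992, Raponi et al. 2020, Fortin et al. 2023). Risk, however, depends on the *law* of the factors.

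**Example 2 (Realizations do not determine the law).** Let $\xi_k=f+\epsilon_k$, with independent centered noise of bounded variance. Averaging over $k$ reveals the value of $f$ in each observation. Even with $K=\infty$, we then hold just $N$ draws from an unknown law.

### 1.3. Our Approach: Dividing Out the Marginals

The marginals change this picture.

**Example 3 (Equal loadings).** In Example 2, let $f$ be centered with cumulant generating function $\kappa$. Suppose that $M_k(t)=\mathbb E e^{t\xi_k}$ is known. For one joint observation $\xi^1$, with realized factor $f^1$,
$$\mathbb E\big[e^{t\xi_k^1}/M_k(t)\,\big|\,f^1\big]=e^{tf^1-\kappa(t)}.$$
The noise law has cancelled. Averaging over $k$ recovers the right side. This determines $\kappa$, because $\kappa$ has no linear term.

In a general factor model the loadings are unknown, and the noise law may vary with the loading. Neither can be estimated for any single variable when $N$ is fixed. The average in Example 3 then mixes the factor law with the unknown distribution of the loadings. Our main task is to separate the two, at every order, with a number of observations that does not grow with the order.

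Several ingredients are classical. Removing noise through polynomial moments is standard for mixtures (Lindsay 1989, Wu and Yang 2020). Repeated measurements identify cross-sectional distributions in Kotlarski (1967) and Arellano and Bonhomme (2012). Moments are used to recover a law from projections in unknown directions by Basu and Bresler (2000) and Panaretos (2009). In our problem, each projection is also convolved with its own unknown noise law.

### 1.4. Our Contributions

All positive results concern the linear factor model under Assumptions (A1)–(A3) of Section 2.1, in the limit $K\to\infty$.

1. We show that $r+1$ joint observations suffice to estimate the factor law up to a change of basis (Theorem 1). They also suffice for the law of any prespecified diversified portfolio (Corollary 1). For three factors, this means four observations. The key step is an injectivity lemma for power sums (Lemma 3).
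2. We establish the limits of this phenomenon (Proposition 1). It fails if only finitely many marginal moments are known, if the loadings lie on an algebraic cone, or if $N\le r-1$.
3. Under exact factor pricing and with short sales, we construct from $r+1$ observations a portfolio that is asymptotically as good as the best one chosen with full knowledge of the joint law (Theorem 2).
4. For independent noise, we construct a Wasserstein ambiguity set that contains the true law and has radius of order $\sqrt{r/N}$ (Theorem 3). Without known marginals, the worst-case estimation error is at least of order $N^{-1/r}$.

## 2. Factor Models with Known Marginals

Section 2.1 states the model and shows what cannot be learned in it. Section 2.2 introduces the statistic on which the estimator is based. We write $|\cdot|$ for the Euclidean norm and $W_p$ for the $p$-Wasserstein distance.

### 2.1. The Model and Its Limits

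Consider
$$\xi_k=\theta_k+b_k^\top f+\epsilon_k,\qquad k=1,2,\ldots,\tag{1}$$
with deterministic means $\theta_k\in\mathbb R$ and loadings $b_k\in\mathbb R^r$. The decision maker knows $r$ and the marginal laws $F_1,\ldots,F_K$, and hence the means.¹ She observes $N$ independent copies $\xi^1,\ldots,\xi^N$ of $\xi=(\xi_1,\ldots,\xi_K)$. The corresponding factors $f^i$ and noise vectors $\epsilon^i$ are not observed.

A *form* is a homogeneous polynomial. Let $\mathcal H_n$ be the space of real forms of degree $n$ on $\mathbb R^r$, with any fixed norm. For a function $p$ of the loading, write
$$\langle p\rangle=\frac1K\sum_{k=1}^Kp(b_k).$$

**Definition 1 (Rich loadings).** The loadings are *rich* if $\liminf_K\langle p^2\rangle>0$ for every nonzero form $p$.

**Example 4.** If $r=1$, richness just says that $\liminf_K\langle b^2\rangle>0$. For any $r$, loadings drawn independently from a density with finite moments are almost surely rich. Loadings that alternate between the basis vectors $e_1$ and $e_2$ are not rich.

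Our assumptions are the following.

**(A1)** The law $\pi$ of $f$ is centered and has a density. It has finite moments of all orders and is determined by them.

**(A2)** The sequence $(\epsilon_k)$ is centered and independent of $f$. There is a constant $D$ such that, for each $k$, the pair $\epsilon_k,\epsilon_l$ is independent for all but at most $D$ indices $l$. For every $n$,
$$\sup_K\frac1K\sum_{k=1}^K\big(|b_k|^n+\mathbb E|\epsilon_k|^n\big)<\infty .$$

**(A3)** The loadings are rich.

No parametric form is imposed, and the noise laws may all differ. Gaussian factors and Gaussian loadings, as in the experiment of Gao and Kleywegt (2017), are covered.

In the next proposition, a procedure is *consistent* at a model if it estimates the law of $K^{-1}\sum_k\xi_k$ with $W_1$-error tending to zero in probability as $K\to\infty$.

**Proposition 1 (Limits).** *Fix $N$.*

*(i) Fix $n$. No procedure that uses only the observations and the first $n$ moments of each marginal is consistent at all models satisfying (A1)–(A3).*

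*(ii) Fix loadings that satisfy the bound in (A2). Suppose that a form $p$ vanishes at every $b_k$, and that $\langle b\rangle\to\beta$ with $p(\beta)\ne0$. Even with known marginals, no procedure is consistent at all models with these loadings that satisfy (A1)–(A2).*

*(iii) If $N\le r-1$, then even with known marginals, no procedure is consistent at all models satisfying (A1)–(A3).*

*(iv) Let $r=1$, $b_k\equiv1$, $N\ge1$ and $K\ge2$. There are two models satisfying (A1)–(A3), with the same marginals and uniformly sub-Gaussian tails, such that every estimator $\hat\pi$ satisfies, in at least one of them,*
$$\mathbb P\big(W_1(\hat\pi,\pi)\ge c/\sqrt{N\log K}\big)\ge1/8 .$$
*Here $c>0$ is an absolute constant.*

### 2.2. A Generating Series

All generating functions below are formal power series, so no exponential moments are needed. Put
$$M_k(z)=\mathbb Ee^{z(\xi_k-\theta_k)},\qquad \log\mathbb Ee^{b^\top f}=\sum_{j\ge2}\kappa_j(b),\quad\kappa_j\in\mathcal H_j .$$
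We call $\kappa_j$ the $j$-th *cumulant form* of $f$. For $t=(t_1,\ldots,t_N)$, define the statistic
$$\hat\Phi(t)=\frac1K\sum_{k=1}^K\prod_{i=1}^N\frac{e^{t_i(\xi^i_k-\theta_k)}}{M_k(t_i)} .\tag{2}$$
Let $R=[f^1,\ldots,f^N]\in\mathbb R^{r\times N}$ and $P_j(t)=\sum_it_i^j$. The population counterpart of (2) is
$$\Phi(t)=\Big\langle\exp\Big(b^\top Rt-\sum_{j\ge2}P_j(t)\kappa_j(b)\Big)\Big\rangle .\tag{3}$$
We write $\hat\Phi_n$ and $\Phi_n$ for the parts of degree $n$ in $t$.

Fix $m\ge2$. Given $R$ and $\kappa_2,\ldots,\kappa_{m-1}$, expand
$$\exp\Big(b^\top Rt-\sum_{j=2}^{m-1}P_j(t)\kappa_j(b)\Big)=\sum_{n\ge0}E_n(b,t),\tag{4}$$
where $E_n$ is homogeneous of degree $n$ both in $b$ and in $t$. Let $L$ be a linear functional on $\mathcal H_{2m}$, let $L_n$ be one on $\mathcal H_n$ for $0\le n\le m$, and let $c\in\mathbb R$. With the functionals acting on the variable $b$, define
$$\mathcal A_m(L,L_0,\ldots,L_m,c)=L[E_{2m}]-\sum_{n=0}^mP_{2m-n}\,L_n[E_n]+c\,P_m^2 .\tag{5}$$
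Thus $\mathcal A_m$ is a linear map into the forms of degree $2m$ in $t$. Its matrix is polynomial in $R$ and in the coefficients of $\kappa_2,\ldots,\kappa_{m-1}$. It does not depend on $K$ or on the loadings.

## 3. Recovery of the Factor Law

Let $N=r+1$ and $R_0=[f^1,\ldots,f^r]$. By (A1), $R_0$ is almost surely invertible. Model (1) is unchanged if $(f,b_k)$ is replaced by $(R_0^{-1}f,R_0^\top b_k)$, with $R_0$ held fixed. We call these the *sample coordinates*. In them, $R=[I,a]$ for some $a\in\mathbb R^r$.

The estimator works in sample coordinates and has three steps. If a step is undefined, its output is set to zero.

1. Let $\hat\Gamma$ be the symmetric matrix of the quadratic form $\hat\Phi_2$. Take an eigenvector for its smallest eigenvalue and scale it to $(-\hat a,1)$.
2. For $m=2,3,\ldots$, build $\mathcal A_m$ from $[I,\hat a]$ and $\hat\kappa_2,\ldots,\hat\kappa_{m-1}$. Solve $\mathcal A_m(\hat L,\hat L_0,\ldots,\hat L_m,\hat c)=\hat\Phi_{2m}$ by least squares. Define $\hat\kappa_m\in\mathcal H_m$ by
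$$\hat L[\hat\kappa_m\,p]=\hat L_m[p]\qquad\text{for all }p\in\mathcal H_m .\tag{6}$$
3. Put $\hat\kappa_1=0$. Enumerate the finitely supported laws $Q$ on $\mathbb R^r$ with rational atoms and weights, and let $\kappa^Q_m$ denote their cumulant forms. Let $\hat Q$ be the first one that minimizes
$$\Delta(Q)=\sum_{m=1}^K2^{-m}\min\{1,\|\kappa_m^Q-\hat\kappa_m\|\}$$
to within $1/K$.

**Theorem 1 (r+1 observations suffice).** *Assume (A1)–(A3), let $N=r+1$, and express $\pi$ and $\kappa_m$ in sample coordinates. As $K\to\infty$:*

*(i) $\hat\kappa_m-\kappa_m=O_P(K^{-1/2})$ for every fixed $m\ge2$;*

*(ii) $W_2(\hat Q,\pi)\to0$ in probability.*

The proof has three parts. First, dividing by the marginals eliminates all the noise laws (Lemma 1). Second, once the cumulant forms of order below $m$ are known, $\Phi_{2m}$ is linear in a finite list of unknown averages, and these averages determine $\kappa_m$ (Lemma 2). Third, this linear system has only one solution (Lemma 3).

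The third part is the delicate one. The system involves power sums of arbitrarily high order in just $r+1$ variables, and these satisfy many algebraic relations. We prove Lemma 3 here. The other two lemmas and the remaining steps for Theorem 1 are proved in the Appendix.

**Lemma 1 (Elimination of the noise).** *Conditionally on $R$, every coefficient of $\hat\Phi-\Phi$ has mean zero and variance $O(1/K)$.*

**Lemma 2 (Linearization).** *We have $\Phi_{2m}=\mathcal A_m(L,L_0,\ldots,L_m,c)$, where*
$$L[p]=\langle p\rangle,\qquad L_n[p]=\langle\kappa_{2m-n}\,p\rangle,\qquad c=\tfrac12\langle\kappa_m^2\rangle .$$
*In particular, $L[\kappa_mp]=L_m[p]$ for all $p\in\mathcal H_m$.*

**Lemma 3 (Injectivity).** *Let $N=r+1$ and $m\ge2$, and fix any forms $\kappa_2,\ldots,\kappa_{m-1}$. Then $\mathcal A_m$ is injective for Lebesgue-almost every $R\in\mathbb R^{r\times(r+1)}$.*

*Proof of Lemma 3.* The determinant of $\mathcal A_m^\top\mathcal A_m$ is a polynomial in $R$. It is therefore enough to find one $R$ for which $\mathcal A_m$ is injective. We take $R=\lambda[I,2e_1]$ with $\lambda$ large.

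We first remove the lower cumulants by scaling. Put
$$s=[I,2e_1]\,t=(t_1+2t_N,\ t_2,\ldots,t_r).$$
By (4), $\lambda^{-n}E_n\to(b^\top s)^n/n!$ as $\lambda\to\infty$. Rescale the arguments $L$ and $L_n$ of $\mathcal A_m$ by $\lambda^{-2m}$ and $\lambda^{-n}$. The rescaled map converges to the map with value
$$q(s)-\sum_{n=0}^mP_{2m-n}(t)\,p_n(s)+c\,P_m(t)^2,\tag{7}$$
where
$$q(s)=\frac{L[(b^\top s)^{2m}]}{(2m)!},\qquad p_n(s)=\frac{L_n[(b^\top s)^n]}{n!}.$$
By the multinomial formula, $q$ determines $L$ and $p_n$ determines $L_n$. Injectivity is an open condition. So it suffices to show that if (7) vanishes identically, then $c$, $q$ and all the $p_n$ vanish.

Use $(s,u)$ as coordinates, where $u=t_N$. Then
$$P_j=(s_1-2u)^j+s_2^j+\cdots+s_r^j+u^j .\tag{8}$$

We show that $c=0$. Set $s=e_1$, so that $P_m^2=P_{2m}+2u^m(1-2u)^m$. Define
$$A(z)=\sum_{n=0}^mp_n(e_1)z^{2m-n}-cz^{2m},\qquad q_0=q(e_1).$$
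The polynomial $A$ has degree at most $2m$ and is divisible by $z^m$. The vanishing of (7) gives
$$A(u)+A(1-2u)=q_0+2c\,u^m(1-2u)^m .\tag{9}$$
Expanding (9) at $u=0$ shows that $A-q_0$ vanishes to order at least $m$ at $z=1$. Expanding at $u=1/2$ shows the same at $z=1/2$. By the degree bound, there is a constant $\eta$ with
$$A(z)=q_0+\eta\,(z-1)^m(z-\tfrac12)^m .$$
Since $m\ge2$, we have $0=A'(0)=-3m2^{-m}\eta$. Hence $\eta=0$, and $A(0)=0$ gives $q_0=0$. Thus $A=0$, and (9) forces $c=0$.

Now fix any $s$. By (8), $P_j$ has degree exactly $j$ in $u$, because its leading coefficient is $1+(-2)^j\ne0$. So $1,P_m,\ldots,P_{2m}$ are linearly independent polynomials in $u$. With $c=0$, the vanishing of (7) gives $q(s)=0$ and $p_n(s)=0$ for all $n$. □

The proof of Theorem 1 uses the realized factors only through the fact that they avoid a Lebesgue-null set. They need not be typical of $\pi$. In particular, the estimator learns the probabilities of factor values far from any that were observed.

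### 3.1. Data-Driven Scenarios and Size Reduction

Theorem 1 gives a simple scenario generator. Draw $g\sim\hat Q$ and form the random combination of observed vectors
$$\hat\xi=\theta+\sum_{i=1}^rg_i(\xi^i-\theta),\qquad\theta=(\theta_1,\ldots,\theta_K).\tag{10}$$
Call a deterministic sequence of portfolios $x\in\mathbb R^K$ *diversified* if $\max_k|x_k|=O(1/K)$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $x$ be diversified. The $W_2$-distance between the law of $x^\top\hat\xi$, given the data, and the law of $x^\top\xi$ tends to zero in probability. If $\pi$ is Gaussian and $\hat Q$ is replaced by the centered Gaussian law with cumulant form $\hat\kappa_2$, the distance is $O_P(K^{-1/2})$.*

*Proof of Corollary 1.* Condition on $R$ and use sample coordinates. Put $\beta=\sum_kx_kb_k$. By (A2), $\beta=O(1)$ and
$$\operatorname{Var}(x^\top\epsilon)\le D\sum_kx_k^2\,\mathbb E\epsilon_k^2=O(1/K).\tag{11}$$
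We have
$$x^\top\xi=x^\top\theta+\beta^\top f+x^\top\epsilon,\qquad x^\top\hat\xi=x^\top\theta+\beta^\top g+\sum_{i\le r}g_i\,x^\top\epsilon^i .$$
The second moment of $\hat Q$ is $O_P(1)$. So the distance is at most $|\beta|\,W_2(\hat Q,\pi)+O_P(K^{-1/2})$, and Theorem 1(ii) applies.

In the Gaussian case, the estimated covariance is positive definite with probability tending to one. The matrix square root is Lipschitz near a positive definite matrix. Theorem 1(i) therefore gives $W_2(\hat Q,\pi)=O_P(K^{-1/2})$. □

For fixed $r$ and $m$, computing $\hat\kappa_2,\ldots,\hat\kappa_m$ from the data and the marginal moments takes $O(K)$ arithmetic operations. The sizes of the linear systems do not depend on $K$.²

## 4. Applications

Corollary 1 evaluates portfolios that are fixed in advance. We now turn to decisions that depend on the data.

### 4.1. Mean-CVaR portfolio selection

Let $\xi$ be a vector of excess returns. Suppose that *exact factor pricing* holds, in the sense of arbitrage pricing theory (Ross 1976): $\theta_k=b_k^\top\gamma$ for an unknown $\gamma\neq0$. For $\alpha\in(0,1)$, let
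$$\mathrm{CVaR}^\alpha[Z]=\min_z\{z+\alpha^{-1}\mathbb E(Z-z)_+\}.$$
Given a target return $\tau>0$, an investor who knows the joint law achieves
$$v_K=\inf\big\{\mathrm{CVaR}^\alpha[-x^\top\xi]:\ x\in\mathbb R^K,\ x^\top\theta=\tau\big\}.$$
Short sales are allowed here, unlike in the experiment of Gao and Kleywegt (2017).

Let $y_k=(\xi_k^i-\theta_k)_{i\le r}$. Let $\hat G$ be the upper left $r\times r$ block of $2(\hat\Gamma-\lambda_{\min}(\hat\Gamma)I)$. Define
$$\hat\gamma=\hat G^{-1}\frac1K\sum_k\theta_ky_k,\qquad\hat\beta\in\operatorname*{arg\,min}_{\hat\gamma^\top\beta=\tau}\mathrm{CVaR}^\alpha_{\hat Q}[-\beta^\top g],\qquad\hat x_k=\frac1K\,y_k^\top\hat G^{-1}\hat\beta .$$

**Theorem 2.** *Assume (A1)–(A3) and exact factor pricing, and let $N=r+1$. With probability tending to one as $K\to\infty$, $\hat x$ is well defined and $\hat x^\top\theta=\tau$. Its out-of-sample risk satisfies*
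$$\mathrm{CVaR}^\alpha[-\hat x^\top\xi]-v_K\to0\quad\text{in probability.}$$

*Proof.* Condition on $R$ and use sample coordinates. Let $h(\beta)=\mathrm{CVaR}^\alpha[-\beta^\top f]$. This function is Lipschitz and positively homogeneous. It is positive for $\beta\ne0$, because $\beta^\top f$ is centered and not constant. Hence $h(\beta)\ge c|\beta|$ for some $c>0$. Let $\beta^*$ minimize $h$ on $\{\gamma^\top\beta=\tau\}$.

For a feasible $x$, the exposure $\beta=\sum_kx_kb_k$ satisfies $\gamma^\top\beta=\tau$. By Jensen's inequality, independent centered noise cannot lower CVaR. Therefore $v_K\ge h(\beta^*)-\tau$.

Let $G=\langle bb^\top\rangle$. The proof of Theorem 1 shows that $G$ and $G^{-1}$ are bounded for large $K$ and that $\hat G-G=o_P(1)$. Since $y_k-b_k=(\epsilon_k^i)_{i\le r}$, (A2) gives $K^{-1}\sum_ky_kb_k^\top=G+o_P(1)$. It follows that $\hat\gamma\to\gamma$ in probability.

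The objective defining $\hat\beta$ differs from $h(\beta)$ by at most $\alpha^{-1}W_1(\hat Q,\pi)|\beta|$. So it is coercive with probability tending to one. Comparing $\hat\beta$ with the feasible point $\tau\beta^*/\hat\gamma^\top\beta^*$ gives
$$\hat\beta=O_P(1),\qquad h(\hat\beta)\le h(\beta^*)+o_P(1).$$

By construction, $\hat x^\top\theta=\hat\gamma^\top\hat\beta=\tau$, and $\sum_k\hat x_kb_k=\hat\beta+o_P(1)$. By the inequality in (11), the out-of-sample variance of $\hat x^\top\epsilon$ is at most
$$O_P(1)\,K^{-2}\sum_k|y_k|^2\,\mathbb E\epsilon_k^2=O_P(1/K).$$
Hence the risk of $\hat x$ is at most $h(\beta^*)-\tau+o_P(1)\le v_K+o_P(1)$. It is at least $v_K$ because $\hat x$ is feasible. □

### 4.2. A Wasserstein ambiguity set for general losses

General losses and constraints require the whole joint law $\mu$ of $\xi$. Let $W$ be the 1-Wasserstein distance for the metric $\mathsf d(\xi,\xi')=K^{-1}\sum_k|\xi_k-\xi'_k|$. Consider
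$$\min_{x\in X}\ \sup\big\{\mathbb E_\nu[\Psi(x,\xi)]:\ \nu\text{ has marginals }F_1,\ldots,F_K,\ \ W(\nu,\hat\mu)\le\rho\big\}.\tag{12}$$
This is the model of Gao and Kleywegt (2017), with distances measured on the scale of the data and with a different nominal law $\hat\mu$, which we now define.

Let $N\ge r+1$. Compute $\hat Q$ from the first $r+1$ observations, and let $\hat\Sigma$ be its covariance. Apply Step 1 to observations $1,\ldots,r,i$ for each $i>r$. This gives an estimate $\hat R$ of $R$ in sample coordinates. With $Y_k=(\xi^i_k-\theta_k)_{i\le N}$, put
$$\hat b_k=(\hat R\hat R^\top)^{-1}\hat RY_k .$$
Let $\hat\mu$ be the law of $(\theta_k+\hat b_k^\top g+\hat\epsilon_k)_{k\le K}$. Here $g\sim\hat Q$, each $\hat\epsilon_k$ is a uniformly chosen entry of $Y_k-\hat R^\top\hat b_k$, and all these draws are independent.

Let $\sigma>0$ satisfy $K^{-1}\sum_k\mathbb E\epsilon_k^4\le\sigma^4$ for all $K$. The marginals supply such a bound, since $\mathbb E\epsilon_k^4\le\mathbb E(\xi_k-\theta_k)^4$.

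**Theorem 3.** *Assume (A1)–(A3) with mutually independent $\epsilon_k$, and fix $N\ge r+1$. Let*
$$\rho=\sigma\Big(\sqrt{\operatorname{tr}\big(\hat\Sigma(\hat R\hat R^\top)^{-1}\big)}+\frac{\sqrt r+3}{\sqrt N}\Big).$$
*As $K\to\infty$, $\mathbb P(W(\mu,\hat\mu)\le\rho)\to1$, and $\rho$ converges in probability to a limit $\rho_N$. Moreover, $\sqrt N\rho_N\to\sigma(2\sqrt r+3)$ almost surely as $N\to\infty$.*

The proof is in the Appendix. When $W(\mu,\hat\mu)\le\rho$, the supremum in (12) bounds the true expected loss for all losses and decisions at once. If $\Psi(x,\cdot)$ is $\ell$-Lipschitz for $\mathsf d$, it exceeds that loss by at most $2\ell\rho$.

Without known marginals, the error suffers from the curse of dimensionality in $r$. To see this, take known, bounded, rich loadings and $\xi_k=b_k^\top Z$, where $Z$ has an unknown density on $[0,1]^r$. The least-squares map from $\xi$ to $Z$ is Lipschitz for $\mathsf d$, uniformly in large $K$. So an estimator of $\mu$ gives an estimator of the law of $Z$ from $N$ draws, with $W_1$-error at most a constant times as large. For $r\ge3$, every estimator of a density on $[0,1]^r$ has worst-case expected $W_1$-error at least $c_rN^{-1/r}$ (Niles-Weed and Berthet 2022).

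## 5. Concluding remarks

In a large linear factor model satisfying (A1)–(A3), the marginals and $r+1$ joint observations determine the law of the systematic risk. No fixed number of observations does so without the marginals. In this setting, marginal information changes what can be learned at all.

The results have limits. They are asymptotic in $K$, and their constants depend on the model and on the realized factors. They rely on additive noise that is independent of the factors. Outside the Gaussian case we prove no rate for the whole law, and Proposition 1(iv) shows that a uniform rate is at best logarithmic. Finally, $r+1$ observations suffice and $r-1$ do not. We have not settled the case of exactly $r$.

## Appendix. Technical Proofs

*Proof of Proposition 1.* For (i) and (ii), let $\pi$ be the standard Gaussian density and take zero noise. In (i), choose bounded rich loadings with $\langle b\rangle\to\beta=e_1$, and put $p(u)=u_1^n$. In both cases, let $\varphi$ be smooth and compactly supported with $\int\varphi\ne0$, and set
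$$\pi'=\pi+\eta\,p(\partial)\nabla^2\varphi,$$
where $\nabla^2$ is the Laplacian. For small $\eta>0$, $\pi'$ is a density that satisfies (A1) and $\pi'\ge\pi/2$.

The two characteristic functions differ by a nonzero multiple of $p(u)|u|^2\hat\varphi(u)$. In (i), all moments of order at most $n$ therefore agree. In (ii), all marginals agree. In both cases the laws of $\beta^\top f$ differ, and these are the limits of the laws to be estimated.

Every event has probability under $\pi'$ at least $2^{-N}$ times its probability under $\pi$. So a procedure that is consistent under $\pi$ is not consistent under $\pi'$.

For (iii), take a standard Gaussian factor, zero means and zero noise. Draw $\beta_1,\beta_2,b_3,b_6,b_9,\ldots$ independently and uniformly from the unit sphere. Put $b_k=\beta_j$ when $k\equiv j \pmod 3$, for $j=1,2$. The loadings are almost surely rich, and all marginals are standard Gaussian.

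Suppose that a procedure is consistent at every such model. By dominated convergence, its output tends in probability to $\mathcal N(0,|\beta_1+\beta_2|^2/9)$ when the loadings are drawn at random.

Since $N<r$, we can choose a unit vector $w$ orthogonal to $f^1,\ldots,f^N$ as a measurable function of them. Replace $\beta_2$ by $\beta_2'=\beta_2-2(w^\top\beta_2)w$. This preserves the joint law of the loadings and factors, and it leaves the data unchanged. So the output also tends to $\mathcal N(0,|\beta_1+\beta_2'|^2/9)$. The two variances differ by $\frac49(w^\top\beta_1)(w^\top\beta_2)$, which is almost surely nonzero. This is a contradiction.

For (iv), let $\phi$ be the standard Gaussian density, and put $\omega^2=2\log K$ and $\eta=1/(4\sqrt N)$. Define
$$\pi=\phi,\qquad\pi'(z)=\phi(z)\big[1+\eta(\cos\omega z-e^{-\omega^2/2})\big].$$
The first model has factor law $\pi$ and independent noise with law $\pi'*\phi$. The second has factor law $\pi'$ and independent noise with law $\pi*\phi$. Both have marginals $\pi*\pi'*\phi$.

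The ratio of the factor densities is within $2\eta$ of one. The ratio of the noise densities at $y$ is
$$1+\eta\big(e^{-\omega^2/4}\cos(\omega y/2)-e^{-\omega^2/2}\big),$$
which is within $2\eta K^{-1/2}$ of one. The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is at most $\sup|p/q-1|^2$, and it is subadditive over products. For the data it is thus at most $4N\eta^2+4NK\eta^2/K=1/2$. So the total variation distance is at most $2^{-1/2}$.

Testing against the 1-Lipschitz function $\omega^{-1}\cos\omega z$ gives $W_1(\pi,\pi')\ge\eta(1-K^{-2})^2/(2\omega)$. In one of the two models, any estimator errs by at least half this amount with probability at least $(1-2^{-1/2})/2>1/8$. □

*Proof of Lemma 1.* By independence of $f$ and $\epsilon_k$,
$$M_k(z)=\exp\Big(\sum_{j\ge2}z^j\kappa_j(b_k)\Big)\,\mathbb Ee^{z\epsilon_k}.$$
Hence
$$\mathbb E\Big[\frac{e^{t_i(\xi_k^i-\theta_k)}}{M_k(t_i)}\,\Big|\,R\Big]=\exp\Big(t_ib_k^\top f^i-\sum_{j\ge2}t_i^j\kappa_j(b_k)\Big).$$
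Given $R$, the observations are independent. Multiplying over $i$ and averaging over $k$ gives (3).

Consider a coefficient of degree $n$ in the $k$-th summand of (2). It is a fixed linear combination of products of the variables $\xi^i_k-\theta_k$ and of central moments of $\xi_k$, each product having total order $n$. By Hölder's inequality, its conditional second moment is at most $C(|b_k|^{2n}+\mathbb E|\epsilon_k|^{2n})$. The constant $C$ depends on $n$, $R$ and $\pi$, but not on $k$.

Summands $k$ and $l$ are conditionally independent whenever $\epsilon_k$ and $\epsilon_l$ are independent. So the variance of the sum is at most $D$ times the sum of the variances. Now apply (A2). □

*Proof of Lemma 2.* The exponential in (3) is the product of (4) and
$$\exp\Big(-\sum_{j\ge m}P_j\kappa_j\Big)=1-\sum_{j=m}^{2m}P_j\kappa_j+\tfrac12P_m^2\kappa_m^2+(\text{terms of degree}>2m\text{ in }t).$$
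Collect the terms of degree $2m$, put $n=2m-j$, and average over the loadings. □

*Proof of Theorem 1.* Apply Lemma 3 in the original coordinates, where the $\kappa_j$ are deterministic. The matrix $R$ has a density. So, almost surely, $R_0$ is invertible and $\mathcal A_m$ is injective for every $m\ge2$. Fix such an $R$. It suffices to prove both claims conditionally on $R$, since they then hold unconditionally by dominated convergence.

Pass to sample coordinates. The substitution $b\mapsto R_0^\top b$ induces an automorphism of each $\mathcal H_n$. It therefore preserves (A1)–(A3) and the injectivity of every $\mathcal A_m$.

For each $m$, the Gram matrix of $(p,q)\mapsto\langle pq\rangle$ on $\mathcal H_m$ is bounded in $K$, by (A2). Its smallest eigenvalue is bounded away from zero for large $K$. Otherwise, a limit of unit eigenvectors would be a nonzero form $p$ with $\liminf_K\langle p^2\rangle=0$, contrary to (A3). For $m=1$, this Gram matrix is $G=\langle bb^\top\rangle$.

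By (3), the matrix of $\Phi_2$ is
$$\Gamma=\tfrac12R^\top GR-\langle\kappa_2\rangle I,\qquad R=[I,a].$$
Its smallest eigenvalue is $-\langle\kappa_2\rangle$, with eigenvector $(-a,1)$. Since $RR^\top\succeq I$, the gap to the next eigenvalue is at least $\lambda_{\min}(G)/2$. Lemma 1 gives $\hat\Gamma-\Gamma=O_P(K^{-1/2})$. The standard perturbation bounds for a separated eigenvalue of a symmetric matrix then give
$$\hat a-a=O_P(K^{-1/2}),\qquad\hat G-G=O_P(K^{-1/2}),$$
with $\hat G$ as in Section 4.1.

We prove (i) by induction on $m$. Suppose that it holds at all orders below $m$; for $m=2$ there is nothing to assume. The matrix used in Step 2 then differs from the fixed injective matrix $\mathcal A_m$ by $O_P(K^{-1/2})$. The least-squares inverse is Lipschitz near an injective matrix. Also, $\Phi_{2m}$ is bounded in $K$ by (A2).

Lemmas 1 and 2 now give $\hat L-L=O_P(K^{-1/2})$ and $\hat L_m-L_m=O_P(K^{-1/2})$. So (6) is an $O_P(K^{-1/2})$ perturbation of the system $L[\kappa_mp]=L_m[p]$. The matrix of that system is the Gram matrix on $\mathcal H_m$, whose inverse is bounded for large $K$. This proves (i).

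For (ii), part (i) gives $\Delta(\pi)\to0$ in probability. Any finite set of moments of $\pi$ can be approximated by the laws in Step 3. Hence $\Delta(\hat Q)\le\Delta(\pi)+1/K$. It follows that each cumulant form of $\hat Q$, and so each moment, converges in probability to that of $\pi$.

Every subsequence thus has a further subsequence along which all moments converge almost surely. Along it, the laws $\hat Q$ are tight, and every weak limit has the moments of $\pi$. By (A1), every such limit equals $\pi$. Weak convergence together with convergence of second moments is convergence in $W_2$. □

*Proof of Theorem 3.* Condition on $R$ and use sample coordinates. Let $\Sigma$ be the covariance of $f$. By Theorem 1 and its proof, $\hat R\to R$ and $\hat\Sigma\to\Sigma$ in probability. So $\rho$ tends to
$$\rho_N=\sigma\Big(\sqrt T+\frac{\sqrt r+3}{\sqrt N}\Big),\qquad T=\operatorname{tr}\big(\Sigma(RR^\top)^{-1}\big).$$
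The number $T$ does not depend on the coordinates. In the original ones, $RR^\top/N$ tends almost surely to the covariance of $f$. Hence $NT\to r$, which proves the last claim.

By (A2), $K^{-1}\sum_k|Y_k|=O_P(1)$. Replacing $\hat R$ by $R$ in the definition of $\hat\mu$ therefore moves $\hat\mu$ by $o_P(1)$ in $W$. Make this replacement. Put $\varepsilon_k=(\epsilon^i_k)_{i\le N}$, and let $\Pi=R^\top(RR^\top)^{-1}R$, a projection of rank $r$. Then
$$\hat b_k-b_k=(RR^\top)^{-1}R\,\varepsilon_k,\qquad Y_k-R^\top\hat b_k=\varepsilon_k-\Pi\varepsilon_k .$$
Let $H_k$ be the distribution function of $\epsilon_k$, and let $\hat H_k$ be the empirical distribution function of the entries of $\varepsilon_k$. Couple $g$ optimally with $f$, and each $\hat\epsilon_k$ optimally with $\epsilon_k$, with all these pairs independent. This gives
$$W(\mu,\hat\mu)\le W_1(\hat Q,\pi)\,\frac1K\sum_k|\hat b_k|+\frac1K\sum_kZ_k,$$
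where
$$Z_k=\big|\Sigma^{1/2}(\hat b_k-b_k)\big|+\frac{|\Pi\varepsilon_k|}{\sqrt N}+\int|\hat H_k-H_k| .$$
The first term in the bound on $W$ is $o_P(1)$, by Theorem 1.

Let $s_k=(\mathbb E\epsilon_k^4)^{1/4}$. The first two terms of $Z_k$ have means at most $s_k\sqrt T$ and $s_k\sqrt{r/N}$. By Markov's inequality, the third has mean at most
$$\frac1{\sqrt N}\int\sqrt{H_k(1-H_k)}\le\frac1{\sqrt N}\int\min\Big\{\frac12,\frac{s_k^2}{z^2}\Big\}\,dz=\frac{2\sqrt2\,s_k}{\sqrt N}.$$
The $Z_k$ are independent, with $\mathbb EZ_k^2\le Cs_k^2$ for a constant $C$ not depending on $k$. Also $K^{-1}\sum_ks_k\le\sigma$. Chebyshev's inequality gives
$$W(\mu,\hat\mu)\le\sigma\Big(\sqrt T+\frac{\sqrt r+2\sqrt2}{\sqrt N}\Big)+o_P(1).$$
Since $2\sqrt2<3$, the right side is below $\rho$ with probability tending to one. □

## Endnotes

1. An upper bound $r\le N-1$ is enough. The smallest eigenvalue of the $N\times N$ matrix $\Gamma$ has multiplicity $N-r$, and it is separated from the others. So counting the eigenvalues of $\hat\Gamma$ within $K^{-1/4}$ of the smallest recovers $r$ with probability tending to one.

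2. For a fixed $m$, exact marginals are not needed in Theorem 1(i). Suppose that the means are bounded and that each variable has $2m$ extra marginal observations, all independent of one another and of the joint data. The coefficients of $\prod_i(\mathbb Ee^{t_i\xi_k})^{-1}$ up to degree $2m$ are linear combinations of products of at most $2m$ moments. Products of powers of distinct observations estimate them without bias. Lemma 1 then holds up to degree $2m$, with the same proof.
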